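# A Short Proof of Variance Dominance for Front-Door Adjustment Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raichev, Dechter, Tian and Ihler (2026) showed that if $A\cup B$ is a front-door set and $Y\perp\!\!\!\perp B\mid A,X$, then $A$ is a front-door set with no larger asymptotic variance, and they gave the exact gap. This note proves their theorem, under the usual positivity and moment conditions, without deriving or citing the front-door influence function. The two estimands are subtracted first, and only their difference is differentiated.

## The Problem

Two nested front-door sets give two estimands for $\mathbb E[Y\mid do(X=x^*)]$. The task is to compare their asymptotic variances.

The standard route starts from the influence function of Fulcher et al. (2020, Theorem 1). That function has three terms, obtained by differentiating the three factors of the estimand. One then expands both variances and matches them term by term.

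*Is that calculation needed?*

**This note:** no. Each estimand is a weighted mean of $Y$, and the weights of the smaller set are averages of those of the larger set. This fact and Pythagoras' theorem give the exact gap.

## Motivating Example

Take $X\to B\to A\to Y$, with a latent common cause of $X$ and $Y$. Let $X$ be a fair bit, let each of the bits $B$ and $A$ copy its parent with probability $3/4$, and set $x^*=1$.

A front-door set $S$ gives an observation the weight $f(S\mid x^*)/f(S\mid X)$. All weights equal 1 when $X=1$. When $X=0$ they are:

| Cell | Weight using $\{A,B\}$ | Weight using $\{A\}$ |
|---|---|---|
| $A=1$ | $3$ or $1/3$, with probabilities $1/2,\ 1/2$ | $5/3$ |
| $A=0$ | $3$ or $1/3$, with probabilities $1/10,\ 9/10$ | $3/5$ |

In each row the last entry is the mean of the middle one. Within a cell, $B$ carries no information about $Y$, so letting the weight vary with $B$ only adds noise.

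## Background

**Causal diagram.** $\mathcal G$ is a DAG on observed and latent variables, and $\mathcal M(\mathcal G)$ is the set of its observed distributions. The treatment $X$, the real outcome $Y$ and the sets $A,B$ are observed and disjoint. The treatment may be a set. Throughout, $Z=A\cup B$ and $S\in\{A,Z\}$.

Two standard facts about d-separation are used.

- It implies conditional independence under every $P\in\mathcal M(\mathcal G)$ (Pearl, 2009).
- Call a walk, which may repeat nodes, *open given $C$* if its colliders lie in $C$ and its other interior nodes lie outside $C$. For disjoint sets, $C$ d-separates $U$ from $W$ exactly when no walk from $U$ to $W$ is open given $C$ (Shachter, 1998; Koster, 2002).

**Front-door adjustments** [Pearl, 2009; Jeong et al., 2022]. Let $\mathcal G_{\underline C}$ be $\mathcal G$ without the edges leaving $C$. A set $S$ is a *front-door set* if:

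- (F1) every directed path from $X$ to $Y$ meets $S$;
- (F2) $X\perp\!\!\!\perp S$ in $\mathcal G_{\underline X}$;
- (F3) $S\perp\!\!\!\perp Y\mid X$ in $\mathcal G_{\underline S}$.

For a distribution $Q$ with densities $q$, the estimand and its weight are

$$\Psi_S(Q)=\sum_s q(s\mid x^*)\sum_x \mathbb E_Q[Y\mid x,s]\,q(x),\qquad w_S^Q=\frac{q(S\mid x^*)}{q(S\mid X)}.$$

Sums are integrals for continuous variables. For the true distribution $P$, densities are written $f$, and $P$ is dropped from $w_S$ and $\mathbb E$.

**Asymptotic variance** [van der Vaart, 1998, Ch. 25]. For a bounded, mean-zero $h(X,Z,Y)$ and small $t$, let $dP_t=(1+th)\,dP$. The nonparametric *influence function* $\varphi_S$ is the mean-zero, square-integrable function of $(X,S,Y)$ such that

$$\frac{d}{dt}\Psi_S(P_t)\Big|_{t=0}=\mathbb E[h\,\varphi_S]\qquad\text{for all such }h.$$

For $S=A$ it is equivalent to test only functions $h(X,A,Y)$, because replacing $h$ by $\mathbb E[h\mid X,A,Y]$ leaves the $(X,A,Y)$-marginal of $P_t$ unchanged.

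The asymptotic variance is $\sigma^2_{x^*,fd}(S;P)=\mathbb E[\varphi_S^2]$. On a finite state space this is the delta-method variance of the plug-in estimator. The set $A$ *dominates* $Z$, written $A\preccurlyeq Z$, if its asymptotic variance is never larger.

**Regularity.** The following usual conditions make the estimands and variances well defined. They hold for every strictly positive distribution on a finite state space.

- *Positivity:* $P(X=x^*)>0$, and for almost every $x$, $f(z\mid x)>0$ whenever $f(z\mid x^*)>0$. This passes to $A$ by marginalization.
- *Moments:* $\mathbb E[Y^2]$ and $\mathbb E[w_Z|Y|]$ are finite.
- *Finite variances:* $\varphi_A$ and $\varphi_Z$ exist. Remark 2 removes this condition.

**Earlier work.** None of the following results is assumed in the proof.

- The back-door analogue of the theorem is due to Rotnitzky and Smucler (2020) and, with latent variables, Smucler et al. (2022). The idea of averaging weights over the deleted variables comes from that work.
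- The weighted form of $\Psi_S$ appears in Fulcher et al. (2020).
- Freni et al. (2026, Lemma 4.2) show that deleting a mediator separated from $Y$ by $X$ and the other mediators preserves the value of the formula.
- Step 2 below uses the mean-zero residual device familiar from doubly robust estimation. Step 3 is the Rao–Blackwell argument.

## Contribution

**Theorem 1** [Raichev et al., 2026]. *Suppose $Z=A\cup B$ is a front-door set in $\mathcal G$, where $A\cap B=\emptyset$ and $Y\perp\!\!\!\perp B\mid A,X$ in $\mathcal G$. Then $A$ is a front-door set. For every $x^*$ and every $P\in\mathcal M(\mathcal G)$ meeting the regularity conditions,*

$$\sigma^2_{x^*,fd}(A\cup B;P)-\sigma^2_{x^*,fd}(A;P)=\mathbb E\Big[\operatorname{Var}(Y\mid X,A)\,\operatorname{Var}\Big(\frac{f(A,B\mid x^*)}{f(A,B\mid X)}\,\Big|\,X,A\Big)\Big]\ge 0 .$$

*In particular, $A\preccurlyeq A\cup B$.*

### Why is $A$ a front-door set?

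If a walk to $Y$ is open given $X$ and meets $Z$, then **its last node in $Z$ lies in $A$**. Otherwise the part starting at that node would run from $B$ to $Y$ and avoid $A$. It would then be open given $A\cup X$, contrary to hypothesis.

- (F1) A directed path from $X$ to $Y$, taken from its last node in $X$, is open given $X$ and meets $Z$. So it meets $A$.
- (F2) This is inherited from $Z$.
- (F3) Suppose a walk from $A$ to $Y$ in $\mathcal G_{\underline A}$ is open given $X$. The part starting at its last node in $Z$ avoids $B$, so it lies in $\mathcal G_{\underline Z}$. This contradicts (F3) for $Z$.

### What is the variance gap?

**Step 1: Average the weights.** For any $Q$ satisfying positivity, cancelling $q(s\mid x)$ gives

$$\mathbb E_Q[w_S^Q\,g(X,S)]=\sum_{x,s}q(x)\,q(s\mid x^*)\,g(x,s).$$

Taking $g=\mathbb E_Q[Y\mid X,S]$ shows that $\Psi_S(Q)=\mathbb E_Q[w_S^QY]$. When $g$ depends only on $(X,A)$, the right side is the same for $S=Z$ and $S=A$. Hence

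$$\mathbb E_Q[w_Z^Q\mid X,A]=w_A^Q. \tag{1}$$

**Step 2: Subtract, then differentiate.** Put

$$\varepsilon=Y-\mathbb E[Y\mid X,A],\qquad D_t=w_Z^{P_t}-w_A^{P_t},\qquad D=D_0 .$$

The residual $\varepsilon$ is defined under $P$ and does not vary with $t$. Then

$$\Psi_Z(P_t)-\Psi_A(P_t)=\mathbb E_{P_t}[D_tY]=\mathbb E_{P_t}[D_t\,\varepsilon]=t\,\mathbb E[h\,D_t\,\varepsilon]. \tag{2}$$

The second equality is (1) for $Q=P_t$, since $Y-\varepsilon$ is a function of $(X,A)$. The third uses $dP_t=(1+th)\,dP$ and $\mathbb E[D_t\varepsilon]=0$. This expectation vanishes because $D_t$ is a function of $(X,Z)$, while $\mathbb E[\varepsilon\mid X,Z]=0$ by $Y\perp\!\!\!\perp B\mid X,A$.

Divide (2) by $t$ and let $t\to0$, as justified in Remark 1. This gives $\mathbb E[h(\varphi_Z-\varphi_A)]=\mathbb E[hD\varepsilon]$ for every bounded mean-zero $h$. Since $\varphi_Z-\varphi_A$ and $D\varepsilon$ both have mean zero,

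$$\varphi_Z=\varphi_A+D\varepsilon .$$

**Step 3: Apply Pythagoras.** Given $(X,A)$, the variable $D$ is independent of $Y$, and it has mean zero by (1). So $\mathbb E[D\varepsilon\mid X,A,Y]=0$. Thus $D\varepsilon$ is orthogonal to $\varphi_A$, which is a function of $(X,A,Y)$. Therefore

$$\mathbb E[\varphi_Z^2]-\mathbb E[\varphi_A^2]=\mathbb E[D^2\varepsilon^2]=\mathbb E\big[\mathbb E[\varepsilon^2\mid X,A]\;\mathbb E[D^2\mid X,A]\big].$$

The first factor is $\operatorname{Var}(Y\mid X,A)$. By (1), the second is $\operatorname{Var}(w_Z\mid X,A)$. ∎

**Remark 1 (the limit).** On a finite state space the limit is immediate. In general, let $\delta=|t|\sup|h|<1$ and $c=(1+\delta)/(1-\delta)$. Passing from $P$ to $P_t$ multiplies each conditional density by a factor in $[c^{-1},c]$. So positivity persists, and $c^{-2}w_S\le w_S^{P_t}\le c^2w_S$. Hence $D_t\to D$ and $|D_t|\le c^2(w_Z+w_A)$.

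Let $m=\mathbb E[\,|Y|\mid X,A]=\mathbb E[\,|Y|\mid X,Z]$. By (1), $\mathbb E[w_Am]=\mathbb E[w_Zm]=\mathbb E[w_Z|Y|]<\infty$. Since $|\varepsilon|\le|Y|+m$, all terms of (2) are integrable and dominated convergence applies.

**Remark 2 (infinite variances).** Equation (2) shows that $\Psi_Z-\Psi_A$ has derivative $\mathbb E[hD\varepsilon]$, whether or not the influence functions exist. This derivative vanishes for $h=h(X,A,Y)$.

- If $\varphi_Z$ exists, then $\mathbb E[\varphi_Z\mid X,A,Y]$ is the influence function for $A$.
- If $\varphi_A$ exists and $\mathbb E[D^2\varepsilon^2]<\infty$, then $\varphi_A+D\varepsilon$ is the influence function for $Z$.

Set the variance to $\infty$ when no influence function exists. Then the variance for $Z$ equals the variance for $A$ plus the stated gap, also in $[0,\infty]$.

## Examples

*How much does $B$ cost in the motivating example?*

1. The cells $(X,A)=(0,1)$ and $(0,0)$ have probabilities $3/16$ and $5/16$.
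2. Within them, $w_Z$ has variances $16/9$ and $16/25$.
3. The gap is therefore $\tfrac13\operatorname{Var}(Y\mid X=0,A=1)+\tfrac15\operatorname{Var}(Y\mid X=0,A=0)$.

## Limitations

- The theorem and its gap formula belong to Raichev et al. Only the proof is offered here.
- The variances are nonparametric. Estimators that exploit further constraints of $\mathcal G$ are not compared.
- I worked from the poster version, which states the theorem without proof, and I have not seen the proof in the proceedings version. The claim of simplicity is made against the route through the explicit influence function, which is the shortest other proof I know.

## Conclusion

- One observation about the last mediator on a walk shows that $A$ is a front-door set.
- Identity (2) replaces the derivation of the influence function and the term-by-term comparison of variances. No factor of the front-door formula has to be differentiated.
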